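# A FULL-STEP INFEASIBLE INTERIOR-POINT METHOD WITH CUBE-ROOT COMPLEXITY FOR $p$-ORDER CONES AND CONVEX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Cho showed that kernel functions restricted only by first-order inequalities suffice for a full-Newton step method in linear optimization. We show that, on other cones, first-order conditions can improve the bounds known from self-concordance. We introduce a class of barriers whose Bregman distance is locally comparable to a convex, possibly nonquadratic, kernel function, and we give an infeasible interior-point method for this class. We assume a primal-dual optimal solution with zero gap and a known bound on its size. For fixed $1<p<\infty$, $p\ne2$, the method solves problems over $k$ cones of the $\ell_p$ norm or the Schatten $p$-norm, of total order $n$, with $\mathcal O(k^{1/6}n^{1/3}L)$ Newton systems. Here $L$ is logarithmic in the inverse accuracy and the size of the initial data, and the classical bound for $\ell_p$ cones is $\mathcal O(\sqrt n\,L)$. For $k$ convex polynomials of fixed degree in $n$ variables, not all affine on a common line, the method needs $\mathcal O(\sqrt k\,n^{1/3}\log^2(2n)L)$ Newton systems and matrix inversions, after an initialization whose length is logarithmic in a known scaling bound.

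*2020 Mathematics Subject Classification.* 90C51, 90C25.

*Key words and phrases.* Infeasible interior-point method, kernel function, $p$-order cone, Schatten norm, convex polynomial.

## 1. Introduction

We study the conic optimization problem

$$\min\{c^Tx: Ax=b,\ x\in K\}\tag{1.1}$$

together with its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\in K^*\}.\tag{1.2}$$

Here $K\subset\mathbb R^N$ is a closed pointed convex cone with nonempty interior, and $A$ has full row rank.

In 1994, Nesterov and Nemirovskii [17] showed that a self-concordant barrier with parameter $\vartheta$ yields an interior-point method (IPM) with $\mathcal O(\sqrt\vartheta\log(1/\epsilon))$ iterations. Recent methods for nonsymmetric cones have the same bound [20]. For $\ell_p$ cones of total dimension $n$, this theory gives $\mathcal O(\sqrt n\log(1/\epsilon))$ iterations, however few cones there are; see Xue and Ye [19] and Glineur and Terlaky [7].

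In 2018, Bubeck et al. [3] proved that a sign-symmetric self-concordant barrier for the $\ell_p$ ball, $p>2$, has parameter at least $n$, up to logarithmic factors. They also solved $\ell_p$ regression, a problem with a single cone, with about $n^{|1/2-1/p|}$ linear systems. In 2019, Adil et al. [1] lowered the exponent to

$$\gamma:=\frac{|p-2|}{2p+|p-2|}<\frac13 .$$

In 2022, Jambulapati et al. [8] replaced $n$ by the number of variables for $p\ge2$. For convex polynomial programs in $n$ variables, the universal barrier [17] gives $\mathcal O(\sqrt n\log(1/\epsilon))$ iterations. Special methods exist for quartics [5, 16].

In 2024, Lee and Cho [11] revisited the full-Newton step infeasible IPM (IIPM) of Roos [18]. They showed that its bound persists for a class of kernel functions defined by inequalities on the first derivative alone, and they proposed extending the approach to more general problems. This raises the question whether conditions of that kind can do better than self-concordance.

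In this paper we give such conditions, and we obtain improved bounds for two families of problems. Both results assume a primal-dual optimal solution of known size (Assumption 2.1). The logarithmic factor $L$ is defined in (6.1).

**$p$-order cones (Theorem 6.3).** Fix $1<p<\infty$, $p\neq2$, and let

$$K=K_0\times K_1\times\dots\times K_l,\qquad K_j=\{(X,t):\|X\|_p\le t\}\quad(1\le j\le l).\tag{1.3}$$

In $K_j$, either $X$ is a vector of length $n_j$, or $X$ is a symmetric matrix of order $n_j$ with the Schatten norm. The optional factor $K_0$ is a product of half-lines, second-order cones and semidefinite cones, with standard barrier parameter $\vartheta_0$. Put $k:=l+\vartheta_0$ and $n:=k+\sum_j n_j$. We solve (1.1) and (1.2) with

$$\mathcal O\big(\sqrt k\,(n/k)^{\gamma}\log^2(2n/k)\,L\big)=\mathcal O\big(k^{1/6}n^{1/3}L\big)$$

Newton systems. The first bound interpolates between the regression exponent of [1] and the square-root bound of linear optimization, and it is $o(\sqrt n\,L)$ whenever $k=o(n)$. A variant uses only $\mathcal O(\sqrt k\,L)$ matrix factorizations. For Schatten cones we know of no earlier high-accuracy bound below $\sqrt n$, even for one cone.

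**Convex polynomials (Theorem 6.4).** Consider $k$ convex polynomials of fixed degree in $n$ variables, not all affine on a common line. We need $\mathcal O(\sqrt k\,n^{1/3}\log^2(2n)L)$ Newton systems and matrix inversions, after an initialization of length logarithmic in $n$ and a known scaling bound. The factor in front of $L$ is $o(\sqrt n)$ when $k\le n^{\alpha}$ with fixed $\alpha<1/3$. This includes unconstrained minimization.

We count linear systems in exact real arithmetic, allowing real powers and spectral decompositions. The constants depend on $p$ or on the degree. No improvement is claimed for linear optimization.

Several tools come from earlier work.

- The initialization is the classical artificial problem, as in [13].
- Lemma 4.2 is a matrix version of the inequality behind iterative refinement [1]. The scale $\lambda$ in (3.4) corresponds to the smoothing radius of [3].
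- Lemma 5.4 is a form of Monteiro–Svaiter acceleration [14], used as in [6, 8], with a fixed proximal parameter in the spirit of [10].
- Gaussian smoothing was combined with this acceleration in [4, 9], for Lipschitz functions and with polynomial dependence on $1/\epsilon$.

The new ingredients are the class of barriers, the barrier (3.4), the matrix inequality, and the covariance update of Lemma 4.5.

Section 2 describes the IIPM, and Section 3 defines the class. Section 4 contains the technical lemmas. Section 5 analyzes one step and its computation. Section 6 proves the complexity results, and Section 7 concludes.

We use the following notation. For a differentiable convex function $f$,

$$D_f(z,x):=f(z)-f(x)-\nabla f(x)^T(z-x),$$

and $\nabla^2f(x)[h]$ is the second derivative in the direction $h$. We put $\omega(\alpha):=\alpha-\log(1+\alpha)$ and $P(X):=\operatorname{tr}|X|^p$. Vectors are identified with diagonal matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $u\lesssim v$ if $u\le Cv$, where $C$ depends only on $p$ or on the degree. We write $u\asymp v$ if also $v\lesssim u$.

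## 2. Infeasible interior-point method

By a *$\vartheta$-barrier*, $\vartheta\ge1$, we mean a convex function $F\in\mathcal C^1(\operatorname{int}K)$ that tends to infinity at the boundary and satisfies $F(\alpha x)=F(x)-\vartheta\log\alpha$ for $\alpha>0$. Then

$$\nabla F(\alpha x)=\nabla F(x)/\alpha,\qquad-\nabla F(x)^Tx=\vartheta,\qquad-\nabla F(x)\in K^*.\tag{2.1}$$

The last relation follows by letting $\alpha\to\infty$ in $D_F(\alpha z,x)\ge0$. Fix $e\in\operatorname{int}K$ and put $\tilde e:=-\nabla F(e)$.

**Assumption 2.1.** Problems (1.1) and (1.2) have a feasible solution $(x^*,y^*,s^*)$ with $x^{*T}s^*=0$, and we know $\zeta>0$ such that

$$\zeta\ge4\big(|c^Tx^*|^{1/2}+|c^Te|+e^Ts^*+\tilde e^Tx^*\big).$$

Let $x^0:=\zeta e$, $s^0:=\zeta\tilde e$, $\mu^0:=\zeta^2$, $r_b^0:=b-Ax^0$ and $r_c^0:=c-s^0$. As in [11, 18], the residuals will remain multiples of $r_b^0$ and $r_c^0$. Here the multiples are variables, determined by the problem

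$$\min\Big\{c^Tx+\mu^0\nu:\ Ax+\nu r_b^0=b,\ \ \eta-\frac{(r_c^0)^T(x-x^0)}{\mu^0}=1,\ \ x\in K,\ \nu,\eta\ge0\Big\}.\tag{2.2}$$

We write $\bar x=(x,\nu,\eta)$, and denote the objective vector and the constraint matrix of (2.2) by $\bar c$ and $\bar A$. The dual variables are $\bar y=(y,y_0)$ and $\bar s=(s,s_\nu,s_\eta)=\bar c-\bar A^T\bar y$. The barrier is $\bar F:=F-\log\nu-\log\eta$, with parameter $\bar\vartheta:=\vartheta+2$.

Put $\phi_\mu(\bar x):=\bar c^T\bar x/\mu+\bar F(\bar x)$. Our proximity measure is

$$\delta(\bar x;\mu):=\phi_\mu(\bar x)-\inf\phi_\mu,$$

where the infimum is over the strictly feasible points of (2.2).

**Lemma 2.2.** *The point $\bar x^0:=(x^0,1,1)$ satisfies $\delta(\bar x^0;\mu^0)=0$. Under Assumption 2.1, every primal-dual feasible solution of (2.2) satisfies*

$$\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}\le\frac{2\,\bar x^T\bar s}{\mu^0}\max\{\zeta^2,\|r_b^0\|,\|r_c^0\|\}.$$

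*Proof.* The gradient $\nabla\phi_{\mu^0}(\bar x^0)=(r_c^0/\mu^0,0,-1)$ is the negative of the last row of $\bar A$. This proves the first claim.

Assumption 2.1 gives

$$(r_b^0)^Ty^*=c^Tx^*-\zeta c^Te+\zeta e^Ts^*\le\mu^0/2,$$

$$\eta^*:=1+\frac{(r_c^0)^T(x^*-x^0)}{\mu^0}=1+\vartheta+\frac{c^Tx^*-\zeta c^Te-\zeta\tilde e^Tx^*}{\zeta^2}\ge\frac12 .$$

Thus $\bar x^*:=(x^*,0,\eta^*)$ is feasible for (2.2). Since $c^Tx\ge y^{*T}Ax=c^Tx^*-\nu(r_b^0)^Ty^*$, we get

$$\bar x^T\bar s=\bar x^{*T}\bar s+\bar c^T(\bar x-\bar x^*)\ge\tfrac12(s_\eta+\mu^0\nu).$$

It remains to note that $x^Ts\le\bar x^T\bar s$, $b-Ax=\nu r_b^0$ and $c-A^Ty-s=(s_\eta/\mu^0)r_c^0$. ∎

The Newton direction minimizes a linear function plus a quadratic form. We replace the quadratic form by a kernel function $\Psi=\Psi_{\bar x}$ of $\bar F$, to be specified in Definition 3.1. With $g:=\nabla\phi_\mu(\bar x)$, the direction-finding problem is

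$$\min\{f(h):=g^Th+\Psi(h):\ \bar Ah=0\}.\tag{2.3}$$

It only has to be solved to a constant accuracy $\tau_0$. We call $(h,u)$ *admissible* if $\bar Ah=0$ and

$$f(h)\le(g-\bar A^Tu)^Th'+\Psi(h')+\tau_0\quad\text{for all }h'\in\mathbb R^{N+2}\text{ with }\Psi(h')\le1.\tag{2.4}$$

We measure the cost of finding such a pair in *Newton systems*, that is, linear systems

$$Wh+\bar A^Tu=r,\qquad\bar Ah=0,\qquad W\succ0.\tag{2.5}$$

**Algorithm 1.**

> **inputs:** accuracy $\epsilon$, bound $\zeta$, update parameter $\theta$, tolerance $\tau_0$
>
> **initialize:** $\bar x=\bar x^0$, $\mu=\mu^0$
>
> **repeat**
>
> 1. Compute an admissible pair $(h,u)$. Set $\bar y=\mu u$ and $\bar s=\bar c-\bar A^T\bar y$.
> 2. If $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}\le\epsilon$, return $(x,y,s)$.
> 3. Update $\bar x\leftarrow\bar x+h$ and $\mu\leftarrow\mu/(1+\theta)$.

A triple with $x\in K$ and $s\in K^*$ that passes the test in line 2 is called an *$\epsilon$-approximate solution*.

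## 3. New class of barriers and kernel functions

**Definition 3.1.** Let $\beta\ge16$. A $\vartheta$-barrier $F$ is *$(\vartheta,\beta)$-kernel-bounded* if for every $x\in\operatorname{int}K$ there is a convex $\mathcal C^1$ function $\Psi_x:\mathbb R^N\to[0,\infty)$, vanishing exactly at $0$, such that

$$\Psi_x(\alpha h)\le\beta\alpha^2\Psi_x(h)\quad\text{for }0\le\alpha\le1,\tag{3.1}$$

$$x+h\in\operatorname{int}K\ \text{ and }\ \Psi_x(h)/\beta\le D_F(x+h,x)\le\Psi_x(h)\quad\text{if }\Psi_x(h)\le1.\tag{3.2}$$

We call $\Psi_x$ the *kernel function* at $x$. As in [11], the conditions involve no second derivative.

**Lemma 3.2.** *(i) A self-concordant $\vartheta$-barrier is $(\vartheta,16)$-kernel-bounded, with $\Psi_x(h)=4\nabla^2F(x)[h]$.*

*(ii) On a product of cones, a sum of $(\vartheta_j,\beta_j)$-kernel-bounded barriers is $(\sum\vartheta_j,\max\beta_j)$-kernel-bounded. Its kernel function is the sum of the kernel functions.*

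*Proof.* Let $r:=(\nabla^2F(x)[h])^{1/2}\le1/2$. By [15, Section 4.1], $x+h$ is interior and

$$r^2/4\le\omega(r)\le D_F(x+h,x)\le\omega(-r)\le r^2 .$$

This proves (i). For (ii), if the sum of the kernel functions is at most 1, then so is each term. ∎

In particular, $\bar F$ is $(\bar\vartheta,\beta)$-kernel-bounded whenever $F$ is $(\vartheta,\beta)$-kernel-bounded.

Our two main examples use the same construction. Let $\varphi$ be a convex $\mathcal C^1$ function on a Euclidean space. For $x=(X,v,t)$ with $t>0$, put

$$U:=X/t,\qquad\sigma:=v-t\varphi(U),\qquad F_\varphi(x):=-\log\sigma-\log t\quad(\sigma>0).$$

The function $\sigma$ is concave. To a direction $h=(h_X,h_v,h_t)$ we associate the linear expressions

$$a:=\nabla\sigma(x)^Th/\sigma,\qquad a_0:=h_t/t,\qquad\xi:=(h_X-h_tU)/t.\tag{3.3}$$

**The $p$-order cone.** Let $p>2$, let $X$ have order $n_1$, and let $0<\rho\le1$. Take $\varphi=P$ and $v=t$, so that $\sigma>0$ means $\|X\|_p<t$. Define

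$$F(X,t):=Mw\,F_P(X,t,t)+\rho\log\det\Big(I+\frac{U^2}{\lambda^2}\Big),\quad w:=1+\rho n_1,\quad\lambda:=\Big(\frac{\rho\sigma}{wt}\Big)^{1/p}.\tag{3.4}$$

The constant $M$ is chosen in Lemma 4.3. The second term supplies curvature at the small eigenvalues of $U$, where $P$ is flat. It is the reason that the cost of a step will depend on $n/k$ instead of $n$.

**The polynomial cone.** Let $\varphi_1,\dots,\varphi_k$ be convex polynomials of degree at most $d$ on $\mathbb R^n$, $d\ge2$. Assume that there is no line on which all of them are affine. Define

$$K:=\operatorname{cl}\{(X,v,t):t>0,\ t\varphi_j(X/t)\le v_j,\ 1\le j\le k\},\qquad F:=\sum_{j=1}^kF_{\varphi_j}(X,v_j,t).\tag{3.5}$$

This cone is pointed. Indeed, if $\pm(X,v,t)\in K$, then $t=0$ and each $\varphi_j$ is affine along $X$ with slope $v_j$. Hence $X=0$ and $v=0$.

The program $\min\{\varphi_1(X):\varphi_j(X)\le0,\ j\ge2\}$ is (1.1) with objective $v_1$ and the equations $t=1$ and $v_2=\dots=v_k=0$.

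## 4. Technical lemmas

We first show that (3.4) and (3.5) belong to the class.

**Lemma 4.1.** *In the notation (3.3), suppose that $|a|,|a_0|\le1/4$ and*

$$J:=(1+a_0)\frac t\sigma D_\varphi\Big(U+\frac{\xi}{1+a_0},U\Big)\le\frac14 .$$

*Then $t$ and $\sigma$ stay within a factor 2 of their values at $x$ along $[x,x+h]$, and $D_{F_\varphi}(x+h,x)\asymp a^2+a_0^2+J$.*

*Proof.* At $x+h$ the value of $U$ is $U+\xi/(1+a_0)$. Expanding $\varphi$ at $U$ gives $\sigma(x+h)=(1+a-J)\sigma(x)$. By concavity, $\sigma/\sigma(x)\in[1/2,5/4]$ on the segment. Finally,

$$D_{F_\varphi}(x+h,x)=\omega(a-J)+J+\omega(a_0),$$

and $\omega(\alpha)\asymp\alpha^2$ for $|\alpha|\le1/2$. ∎

For a scalar $\mathcal C^1$ function $\psi$, let $\psi^{[1]}$ be its first divided difference. In an eigenbasis of $Y$, with eigenvalues $y_i$, the derivative of $\psi(Y)$ in the direction $Z$ has entries $\psi^{[1]}(y_i,y_j)Z_{ij}$ [2, Theorem V.3.3]. Hence, for $\psi\in\mathcal C^2$,

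$$\nabla^2(\operatorname{tr}\psi)(Y)[Z]=\sum_{i,j}(\psi')^{[1]}(y_i,y_j)Z_{ij}^2 .\tag{4.1}$$

For $p>2$ this gives

$$\nabla^2P(Y)[Z]\asymp\sum_{i,j}\max\{|y_i|,|y_j|\}^{p-2}Z_{ij}^2\asymp\operatorname{tr}(|Y|^{p-2}Z^2).\tag{4.2}$$

**Lemma 4.2.** *For $p>2$ and symmetric matrices $Y,Z$ of any order,*

$$D_P(Y+Z,Y)\asymp\nabla^2P(Y)[Z]+P(Z).$$

*Proof.* Put $r:=p-2$ and $S(\alpha):=\operatorname{tr}(|Y+\alpha Z|^rZ^2)$. We first prove

$$S(\alpha)+P(Z)\asymp S(0)+P(Z)\qquad(|\alpha|\le1).\tag{4.3}$$

By exchanging $Y$ and $Y+\alpha Z$, it suffices to prove the upper bound.

Let $r\le2$. We have $(Y+\alpha Z)^2\preceq2(Y^2+Z^2)$, and the power $r/2$ is operator monotone. Hence $S(\alpha)\le2\operatorname{tr}((Y^2+Z^2)^{r/2}Z^2)$. Ando's inequality [2, Theorem X.1.3] gives

$$\|(V_1+V_2)^{r/2}-V_1^{r/2}\|\le\|V_2^{r/2}\|\qquad(V_1,V_2\succeq0)$$

in every unitarily invariant norm. With Hölder's inequality, we obtain

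$$\operatorname{tr}\big(((Y^2+Z^2)^{r/2}-|Y|^r)Z^2\big)\le\big\||Z|^r\big\|_{p/r}\|Z^2\|_{p/2}=P(Z).$$

Thus $S(\alpha)\le2S(0)+2P(Z)$.

Let $r>2$, and work in an eigenbasis of $Y+\alpha Z$, with eigenvalues $y_i$. The divided differences of $|\cdot|^r$ are at most $r(|y_i|^{r-1}+|y_j|^{r-1})$ in absolute value. By the Cauchy–Schwarz inequality,

$$|S'(\alpha)|\le2r\sum_i|y_i|^{r-1}\sum_j|Z_{ij}(Z^2)_{ij}|\le2r\sum_i|y_i|^{r-1}(Z^2)_{ii}^{1/2}(Z^4)_{ii}^{1/2}.$$

Hölder's inequality for the spectral measure of $Z$ gives $(Z^4)_{ii}\le(Z^2)_{ii}^{1-2/r}(|Z|^p)_{ii}^{2/r}$. Therefore

$$|S'(\alpha)|\le2r\sum_i\big(|y_i|^r(Z^2)_{ii}\big)^{1-1/r}(|Z|^p)_{ii}^{1/r}\le2r\big(S(\alpha)+P(Z)\big).$$

Gronwall's inequality now proves (4.3).

By (4.2) and Taylor's formula, $D_P(Y+Z,Y)\asymp\int_0^1(1-\alpha)S(\alpha)\,d\alpha$. So (4.3) yields

$$D_P(Y+Z,Y)+P(Z)\asymp S(0)+P(Z).$$

Finally, the Clarkson–McCarthy inequality [12] states that $P(V_1+V_2)+P(V_1-V_2)\ge2P(V_1)+2P(V_2)$ for $p\ge2$. Together with convexity, it gives

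$$D_P(Y+Z,Y)\ge P(Y+Z)+P(Y)-2P(Y+Z/2)\ge2^{1-p}P(Z).$$

Thus $P(Z)$ can be dropped from the left-hand side of the preceding equivalence. ∎

**Lemma 4.3.** *Let $p>2$. There are constants $M,C_0\ge1$ and $\beta$, depending only on $p$, such that (3.4) is $(2Mw,\beta)$-kernel-bounded. With $Y:=U/\lambda$ and $Z:=\xi/\lambda$, its kernel function is*

$$\Psi_x(h)=C_0\Big(w(a^2+a_0^2)+\rho\nabla^2P(Y)[Z]+\rho\|Z\|_F^2+\rho P(Z)\Big).\tag{4.4}$$

*Proof.* Write $F=MwF_P+\rho R$, where $R:=\operatorname{tr}\chi(Y)$ and $\chi(y):=\log(1+y^2)$. The function $R$ is nonnegative and invariant under scaling of $x$. Hence $F$ has the required homogeneity and boundary behavior.

Let dots denote derivatives along $h$. Since $wt\lambda^p/\sigma=\rho$,

$$w\ddot F_P=w(a^2+a_0^2)+\rho\nabla^2P(Y)[Z].\tag{4.5}$$

We have $Y=X\exp(-u)$, where

$$u:=\log(t\lambda)=\text{const}+\tfrac1p\log\sigma+(1-\tfrac1p)\log t .$$

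With $\ell:=\dot\lambda/\lambda=(a-a_0)/p$, differentiation gives

$$\dot Y=Z-\ell Y,\qquad\ddot Y=-2\dot u\dot Y-(\dot u^2+\ddot u)Y,\qquad\max\{\ell^2,\dot u^2,|\ddot u|\}\le\ddot F_P .$$

In an eigenbasis of $Y$,

$$\ddot R=\sum_{i,j}(\chi')^{[1]}(y_i,y_j)\dot Y_{ij}^2+\sum_i\chi'(y_i)\ddot Y_{ii}.$$

The functions $\chi'(y)$, $y\chi'(y)$, $y\chi''(y)$ and $y^2\chi''(y)$ are bounded. Substituting $\dot Y$ and $\ddot Y$ therefore gives

$$\Big|\ddot R-\sum_{i,j}(\chi')^{[1]}(y_i,y_j)Z_{ij}^2\Big|\le C\Big(\ddot F_P^{1/2}\sum_i|Z_{ii}|+n_1\ddot F_P\Big)\le\tfrac14\|Z\|_F^2+C'n_1\ddot F_P .$$

The divided difference

$$(\chi')^{[1]}(y,z)=\frac{2(1-yz)}{(1+y^2)(1+z^2)}$$

lies in $[-2,2]$, and it exceeds $1/2$ when $|y|,|z|\le1/2$. So it is at least $\frac12-3(2\max\{|y|,|z|\})^{p-2}$. By (4.2), (4.5) and $\rho n_1\le w$, there is $C''=C''(p)$ such that

$$\tfrac14\rho\|Z\|_F^2-C''w\ddot F_P\le\rho\ddot R\le3\rho\|Z\|_F^2+C''w\ddot F_P .$$

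Choose $M:=C''+1$. Then $F$ is convex and

$$\ddot F\asymp w\ddot F_P+\rho\|Z\|_F^2.\tag{4.6}$$

Let $\Psi^0(h)$ be the expression in parentheses in (4.4). For $|a_0|\le1/4$, Lemma 4.2 gives

$$wJ=(1+a_0)\rho\,D_P\Big(Y+\frac Z{1+a_0},Y\Big)\asymp\rho\nabla^2P(Y)[Z]+\rho P(Z).$$

Since $w\ge1$, Lemma 4.1 applies when $\Psi^0(h)$ is below a constant depending only on $p$. Along $[x,x+h]$ the matrix $t^2\xi=th_X-h_tX$ is constant, and $t$ and $\lambda$ change by bounded factors. Hence $\|Z\|_F$ changes by a bounded factor. Integrating (4.6) twice, we get

$$D_F(x+h,x)\asymp w(a^2+a_0^2+J)+\rho\|Z\|_F^2\asymp\Psi^0(h).$$

This proves (3.2) for large enough $C_0$ and $\beta$. Condition (3.1) is clear. Also, $\Psi^0(h)=0$ forces $a_0=0$ and $\xi=0$, that is, $h=0$. The vector case follows by restriction to diagonal matrices. ∎

**Lemma 4.4.** *(i) A convex polynomial $G$ of degree at most $d$ satisfies*

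$$D_G(u+\alpha\xi,u)\lesssim\max\{\alpha^2,|\alpha|^d\}D_G(u+\xi,u),\qquad\nabla^2G(u)[\xi]\lesssim D_G(u+\xi,u).\tag{4.7}$$

*If moreover $G\ge0=G(0)$, then*

$$G(u+\xi)\lesssim G(u)+G(\xi),\qquad D_G(u+\xi,u)\lesssim G(u)+G(\xi).\tag{4.8}$$

*(ii) There are $C_0\ge1$ and $\beta$, depending only on $d$, such that the barrier (3.5) is $(2k,\beta)$-kernel-bounded with*

$$\Psi_x(h)=C_0\Big(\sum_{j=1}^k(a_j^2+a_0^2)+G(\xi)\Big),\qquad G(\xi):=\sum_{j=1}^k\frac t{\sigma_j}D_{\varphi_j}(U+\xi,U).\tag{4.9}$$

*Here $\sigma_j$ and $a_j$ are the quantities $\sigma$ and $a$ for $\varphi_j$.*

*Proof.* (i) The polynomial $\pi(\alpha):=D_G(u+\alpha\xi,u)$ satisfies $0\le\pi\le\pi(1)$ on $[0,1]$. By equivalence of norms on univariate polynomials of degree at most $d$, its coefficients are $\mathcal O(\pi(1))$. Since $\pi(0)=\pi'(0)=0$, (4.7) follows.

If $G\ge0=G(0)$, then $G=D_G(\cdot,0)$. Hence

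$$G(u\pm\xi)\le\tfrac12\big(G(2u)+G(\pm2\xi)\big)\lesssim G(u)+G(\xi).$$

Also $D_G(u+\xi,u)\le G(u+\xi)+G(u-\xi)$. This proves (4.8).

(ii) Condition (3.1) follows from (4.7). For $|a_0|\le1/4$, (4.7) shows that the quantity $J$ for $\varphi_j$ is comparable to the $j$-th term of $G(\xi)$. Summing Lemma 4.1 over $j$ gives (3.2). If $G(\xi)=0$, then every $\varphi_j$ is affine on $U+\mathbb R\xi$, so $\xi=0$. Thus $\Psi_x$ vanishes only at $0$. ∎

To minimize the kernel function (4.9), we will smooth it with a Gaussian distribution adapted to $G$. For $\Sigma\succ0$, let $z_\Sigma$ be a centered Gaussian vector with covariance $\Sigma$, and put

$$\mathcal E(\Sigma):=\mathbb E\,G(z_\Sigma),\qquad\mathcal M(\Sigma):=\sup_\xi\frac{\xi^T\Sigma^{-1}\xi}{n(1+G(\xi))}.$$

Gaussian averages of polynomials are given by finite moment formulas, which take $n^{\mathcal O(d)}$ operations. No sampling is involved.

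**Lemma 4.5.** *Let $G\ge0=G(0)$ be a convex polynomial of degree at most $d$ on $\mathbb R^n$. Suppose that $\mathcal E(\Sigma),\mathcal M(\Sigma)\le\Gamma$, where $\Gamma\ge2$ is known. Then $\mathcal O(\log\Gamma)$ Gaussian averages and matrix inversions produce a covariance with $\mathcal E\le1$ and $\mathcal M\le C_2$, where $C_2$ depends only on $d$.*

*Proof.* Consider the update

$$\Sigma_+^{-1}:=\Sigma^{-1}+4n\,\mathbb E\nabla^2G(z_\Sigma).\tag{4.10}$$

Since $\Sigma_+\preceq\Sigma$, we can write $z:=z_\Sigma$ as $z_+:=z_{\Sigma_+}$ plus an independent centered Gaussian vector. Then $\mathbb E D_G(z,z_+)=\mathcal E-\mathcal E_+$, so $\mathcal E_+\le\mathcal E$. Gaussian integration by parts and convexity give

$$\mathbb E\,\nabla G(z)^Tz_+=\operatorname{tr}\big(\Sigma_+\mathbb E\nabla^2G(z)\big)\le\tfrac14,\qquad\mathbb E\,\nabla G(z_+)^Tz_+\ge\mathcal E_+ .$$

For $0<\alpha\le1$,

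$$0\le D_G(z+\alpha z_+,z_+)=D_G(z+\alpha z_+,z)+D_G(z,z_+)+\alpha(\nabla G(z)-\nabla G(z_+))^Tz_+ .$$

By (4.7) and (4.8), the first term on the right has expectation at most $C\alpha^2\mathcal E$, with $C=C(d)\ge1$. Take expectations with $\alpha:=1/(2C)$. This gives $(1+\alpha)\mathcal E_+\le(1+\alpha/2)\mathcal E+\alpha/4$, that is,

$$\mathcal E_+-\tfrac12\le\frac{1+\alpha/2}{1+\alpha}\big(\mathcal E-\tfrac12\big).$$

Moreover, (4.7) and (4.8) give $\mathcal M_+\le\mathcal M+\mathcal O(1+\mathcal E)$. After $\mathcal O(\log\Gamma)$ updates we therefore have $\mathcal E\le1$ and $\mathcal M\lesssim\Gamma$.

Now double $\Sigma$. This halves $\mathcal M$ and leaves $\mathcal E\lesssim1$, by (4.7). A bounded number of updates (4.10) restores $\mathcal E\le1$ and adds $\mathcal O(1)$ to $\mathcal M$. Repeating this $\mathcal O(\log\Gamma)$ times gives $\mathcal M\le C_2$. ∎

## 5. The full step

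In this section $F$ is any $(\vartheta,\beta)$-kernel-bounded barrier. We show that the full step is strictly feasible and preserves proximity. We then give the procedure that computes it.

**Lemma 5.1.** *Let $x\in\operatorname{int}K$, let $\mathcal N$ be a subspace, and let $\phi$ be $F$ plus a linear function, considered on $(x+\mathcal N)\cap\operatorname{int}K$. Put*

$$f(h):=\nabla\phi(x)^Th+\Psi_x(h),\qquad\Delta:=\max\{-f(h):h\in\mathcal N,\ \Psi_x(h)\le1\}.$$

*Then $\Delta\le\phi(x)-\inf\phi$. If $\Delta\le1/(8\beta^3)$, then $\phi$ attains its minimum, $\phi(x)-\min\phi\le2\beta^2\Delta$, and $f(h)\ge1/(4\beta)$ for all $h\in\mathcal N$ with $\Psi_x(h)\ge1$.*

*Proof.* The first claim follows from (3.2). Let $h\in\mathcal N$ with $\Psi_x(h)\le1$, and let $\alpha:=1/(2\beta^2)$. By (3.1),

$$-\Delta\le f(\alpha h)\le\alpha\nabla\phi(x)^Th+\beta\alpha^2\Psi_x(h).$$

Combining this with (3.2), we get

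$$f(h)\ge\phi(x+h)-\phi(x)\ge\frac{\Psi_x(h)}{2\beta}-2\beta^2\Delta .$$

The right-hand side is at least $1/(4\beta)$ when $\Psi_x(h)=1$. The set $\{\Psi_x\le1\}$ is compact, so the remaining claims follow from the convexity of $\phi$ and $f$. ∎

The barrier update needs only homogeneity.

**Lemma 5.2.** *Let $D:=D_F(x,z)\le1/4$ and $\theta\ge0$. Then*

$$-\nabla F(z)^Tx\le2\vartheta,\qquad D_F\Big(x,\frac z{1+\theta}\Big)\le\big(\sqrt D+\theta\sqrt\vartheta\big)^2 .$$

*Proof.* Put $r:=-\nabla F(z)^Tx/\vartheta>0$. By (2.1),

$$D=D_F(x/r,z)+\vartheta\omega(r-1)\ge\vartheta\omega(r-1).$$

Since $\omega(1)>1/4$, we have $r<2$. Since $\omega(\alpha)\ge\alpha^2/4$ on $[0,1]$, we also have $r-1\le2\sqrt{D/\vartheta}$. Again by (2.1),

$$D_F\Big(x,\frac z{1+\theta}\Big)=D+\theta\vartheta(r-1)+\vartheta\omega(\theta)\le D+2\theta\sqrt{\vartheta D}+\vartheta\theta^2 .\qquad∎$$

From now on we use the parameters

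$$\tau:=\frac1{16\beta^3},\qquad\tau_0:=\frac{\tau}{4\beta^2},\qquad\theta:=\frac1{8\beta^2}\sqrt{\tau/\bar\vartheta}.\tag{5.1}$$

**Lemma 5.3.** *Let $\bar x$ be strictly feasible with $\delta(\bar x;\mu)\le\tau$, and let $f$ be as in (2.3).*

*(i) On $\ker\bar A$ we have $f\ge-\tau$, and $f\ge1/(4\beta)$ wherever $\Psi\ge1$.*

*(ii) If $(h,u)$ is admissible, then $\Psi(h)<1$, the point $\bar x+h$ is strictly feasible, and $\delta(\bar x+h;\mu/(1+\theta))\le\tau$.*

*(iii) In that case $\bar s=\bar c-\mu\bar A^Tu$ is dual feasible and $\bar x^T\bar s\le2\bar\vartheta\mu$.*

*Proof.* Apply Lemma 5.1 to $\phi_\mu$ with $\mathcal N=\ker\bar A$. It gives $\Delta\le\delta(\bar x;\mu)\le2\beta^2\Delta$, and it proves (i).

(ii) By (2.4), $f(h)\le-\Delta+\tau_0<1/(4\beta)$. Hence $\Psi(h)<1$, and by (3.2)

$$\delta(\bar x+h;\mu)\le\Big(1-\frac1{2\beta^2}\Big)\tau+\tau_0\le\Big(1-\frac1{8\beta^2}\Big)^2\tau .$$

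Let $z$ minimize $\phi_\mu$ on the feasible set. There $\delta(\cdot\,;\mu)=D_{\bar F}(\cdot,z)$. By (2.1), $\phi_{\mu/(1+\theta)}$ differs there by a constant from the nonnegative function $D_{\bar F}(\cdot,z/(1+\theta))$. So this function bounds $\delta(\cdot\,;\mu/(1+\theta))$ from above. Lemma 5.2 and (5.1) give the claim.

(iii) Apply Lemma 5.1 on the whole space to $\phi(z):=\bar s^Tz/\mu+\bar F(z)$, whose gradient at $\bar x$ is $g-\bar A^Tu$. By (2.4) and (i), the corresponding $\Delta$ is at most $\tau+\tau_0\le1/(8\beta^3)$. Thus $\phi$ has a minimizer $z$. It satisfies $\bar s=-\mu\nabla\bar F(z)$ and $D_{\bar F}(\bar x,z)\le1/(4\beta)$. Now use (2.1) and Lemma 5.2. ∎

The next lemma will be applied to (2.3). Its norm is any Euclidean norm, and its constants may depend on $C_1$ and $\tau_0$.

**Lemma 5.4.** *Let $f$ be a $\mathcal C^2$ function on a Euclidean space with $\nabla^2f\succeq I$ and $f(0)-\min f\le1$. Suppose that, for some $T,C_1\ge1$,*

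$$\nabla^2f(u)[h]\le C_1D_f(u+h,u)\quad\text{for all }u,h,\tag{5.2}$$

$$D_f(u+h,u)\le C_1\big(\nabla^2f(u)[h]+T^2\|h\|^2\big)\quad\text{for all }u\text{ and }\|h\|\le T^{-3/2},\tag{5.3}$$

$$\nabla^2f(u)\preceq L_1I,\quad L_1:=(2T)^{C_1},\quad\text{for }\|u\|\le8.\tag{5.4}$$

*Then a point with $\|\nabla f\|^2\le\tau_0$ is found with $\mathcal O(T\log^2(2T))$ damped Newton steps, each applied to $f$ plus a multiple of a squared distance.*

*Proof. Outer loop.* Let $u^*$ minimize $f$, let $q:=1/(3T)$, and start from $u=z=0$. Put $v:=(u+qz)/(1+q)$. The inner loop below finds $u_+$ such that $g_+:=\nabla f(u_+)$ satisfies

$$\|g_++T^2(u_+-v)\|\le\tfrac12T^2r,\qquad r:=\|u_+-v\|.\tag{5.5}$$

Set $z_+:=(1-q)z+q(u_+-g_+)$, and repeat with $(u_+,z_+)$.

Let $E:=f(u)-f(u^*)+\frac12\|z-u^*\|^2$, so that initially $E\le2$. Convexity of the squared norm and strong convexity of $f$ give

$$\tfrac12\|z_+-u^*\|^2\le\tfrac{1-q}2\|z-u^*\|^2+\tfrac q2\|u_+-u^*\|^2-q\langle g_+,(1-q)(z-u_+)+u_+-u^*\rangle+\tfrac{q^2}2\|g_+\|^2,$$

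$$f(u_+)\le(1-q)\big(f(u)+\langle g_+,u_+-u\rangle\big)+q\big(f(u^*)+\langle g_+,u_+-u^*\rangle-\tfrac12\|u_+-u^*\|^2\big).$$

By (5.5), $\langle g_+,u_+-v\rangle\le-T^2r^2/2$ and $\|g_+\|\le3T^2r/2$. Adding the two inequalities, we obtain

$$E_+\le(1-q)E+(1-q^2)\langle g_+,u_+-v\rangle+\tfrac{q^2}2\|g_+\|^2\le(1-q)E-\tfrac14T^2r^2 .$$

In particular $\|g_+\|^2\le9T^2E$, so $\mathcal O(T\log(2T))$ outer iterations suffice. Moreover $\|u^*\|\le\sqrt2$, every $v$ satisfies $\|v-u^*\|\le2$, and summing over the outer iterations gives

$$\sum r^2\le8/T^2.\tag{5.6}$$

*Inner loop.* For $\Lambda\ge T^2$, let $f_\Lambda:=f+\frac\Lambda2\|\cdot-v\|^2$, with minimizer $u_\Lambda$. Put $R:=\|u_{T^2}-v\|$. The distance $\|u_\Lambda-v\|$ is nonincreasing in $\Lambda$, so $\|u_\Lambda-v\|\le R\le\|u^*-v\|\le2$.

At an inner iterate $u$, let $H:=\nabla^2f_\Lambda(u)$ and $\pi:=\|\nabla f_\Lambda(u)\|_{H^{-1}}$. Call $f_\Lambda(u)-\min f_\Lambda$ the *gap*. By (5.2), $D_{f_\Lambda}(u+h,u)\ge\|h\|_H^2/(2C_1)$, so the gap is at most $C_1\pi^2/2$. By (5.3),

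$$D_{f_\Lambda}(u+h,u)\le2C_1\|h\|_H^2\quad\text{if }\|h\|_H^2\le\Lambda T^{-3}.$$

Take the step of $H$-length $\min\{\pi/(4C_1),(\Lambda T^{-3})^{1/2}\}$ along the Newton direction. It lowers the gap by at least

$$\min\{\pi^2,\Lambda T^{-3}\}/(8C_1).\tag{5.7}$$

Start at $u=v$, and let $\Lambda$ run through the values $2^iT^2$ for $i=\lceil\log_2L_1\rceil,\dots,0$. At each value, take such steps until $\pi^2\le\Lambda T^{-3}$.

By (5.4), the first gap is at most $(L_1+\Lambda)R^2/2\le\Lambda R^2$. Passing from $2\Lambda$ to $\Lambda$ adds at most $\Lambda R^2/2$ to the gap, because

$$f_\Lambda(u)-f_\Lambda(u_\Lambda)\le f_{2\Lambda}(u)-f_{2\Lambda}(u_\Lambda)+\tfrac\Lambda2\|u_\Lambda-v\|^2 .$$

Each value of $\Lambda$ thus begins with gap $\mathcal O(\Lambda T^{-3}+\Lambda R^2)$. By (5.7), it takes $\mathcal O(1+T^3R^2)$ steps.

At the end $\Lambda=T^2$, and the gap is both $\mathcal O(\Lambda T^{-3})$ and at most $4L_1\Lambda R^2$. Continue until (5.5) holds. By (5.7), every further step reduces the gap by a constant factor. So $\mathcal O(\log L_1)$ steps give $\|u-u_\Lambda\|\le R/(6L_1)$. Then (5.4) gives

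$$\|\nabla f_\Lambda(u)\|\le\Lambda R/3\le\Lambda\|u-v\|/2,$$

which is (5.5).

Finally, (5.5) implies $\|u_+-u_{T^2}\|\le r/2$, and hence $R\le3r/2$. One inner loop therefore takes $\mathcal O((1+T^3r^2)\log(2T))$ steps. Summing over the outer iterations and using (5.6) proves the lemma. ∎

## 6. The complexity analysis

Put

$$L:=\log\Big(2+\frac{\vartheta\max\{\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}\Big).\tag{6.1}$$

**Theorem 6.1.** *Let $F$ be $(\vartheta,\beta)$-kernel-bounded, and let Assumption 2.1 hold. With the parameters (5.1), Algorithm 1 returns an $\epsilon$-approximate solution after computing $\mathcal O(\beta^{7/2}\sqrt\vartheta\,L)$ admissible pairs. The implied constant is absolute.*

*Proof.* By Lemmas 2.2 and 5.3, every iteration has $\delta\le\tau$ and produces a primal-dual feasible solution of (2.2). After $i$ updates, its gap is at most $2\bar\vartheta\mu^0(1+\theta)^{-i}$. By Lemma 2.2, the stopping test holds after $\mathcal O(L/\theta)$ updates. Finally, $1/\theta=32\beta^{7/2}\sqrt{\vartheta+2}$. ∎

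The following lemma connects admissible pairs with Lemma 5.4.

**Lemma 6.2.** *Let $\delta(\bar x;\mu)\le\tau$. Let $\tilde\Psi\ge\Psi$ be a $\mathcal C^2$ function with $\nabla^2\tilde\Psi\succeq Q\succ0$ everywhere and $\tilde\Psi\le\Psi+\tau_0/2$ on $\{\Psi\le1\}$. Equip $\ker\bar A$ with the norm $\|h\|^2=h^TQh$, and let $\tilde f(h):=g^Th+\tilde\Psi(h)$ on this space.*

*Then $\tilde f(0)-\min\tilde f\le1$. Moreover, one Newton system completes any $h$ with $\|\nabla\tilde f(h)\|^2\le\tau_0$ to an admissible pair.*

*Proof.* The first claim follows from $\tilde f(0)\le\tau_0/2$ and Lemma 5.3(i). For the second, solve

$$Qz+\bar A^Tu=g+\nabla\tilde\Psi(h),\qquad\bar Az=0 .$$

Then $z$ is the gradient of $\tilde f$ at $h$ in the chosen norm. On the whole space, the function $h'\mapsto(g-\bar A^Tu)^Th'+\tilde\Psi(h')$ has gradient $Qz$ at $h$. By strong convexity, $h$ minimizes it to within $z^TQz/2\le\tau_0/2$. The two comparisons between $\tilde\Psi$ and $\Psi$ now give (2.4). ∎

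In this setting, each gradient and each Newton direction in Lemma 5.4 is obtained from one system (2.5). Its matrix is $W=Q$ or $W=\nabla^2\tilde\Psi+\Lambda Q$.

For the cone (1.3) with $p>2$, we use the standard barrier on $K_0$ and the barrier (3.4) with $\rho:=k/n$ on each $K_j$.

For $p<2$, we exchange the two problems. Choose $\hat x$ with $A\hat x=b$, and let the rows of $\hat A$ form an orthonormal basis of $\ker A$. Then (1.2) is equivalent to

$$\min\{\hat x^Ts:\hat As=\hat Ac,\ s\in K^*\}.\tag{6.2}$$

The cone $K^*$ has the form (1.3) with exponent $p/(p-1)>2$. An approximate solution $(s,\hat y,x)$ of (6.2) with accuracy $\epsilon/\max\{1,\|A\|\}$ gives an $\epsilon$-approximate solution of (1.1) and (1.2), once $y$ is chosen to minimize $\|c-A^Ty-s\|$. For $p<2$, the quantities $\zeta$ and $L$ refer to (6.2) with this accuracy.

**Theorem 6.3.** *Fix $1<p<\infty$, $p\ne2$. Let $K$, $k$ and $n$ be as in (1.3), and let Assumption 2.1 hold, for (6.2) if $p<2$. Then Algorithm 1 finds an $\epsilon$-approximate solution in $\mathcal O(\sqrt k\,L)$ iterations. It can be implemented in either of two ways.*

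*(i) The total number of Newton systems is*

$$\mathcal O\big(\sqrt k\,(n/k)^\gamma\log^2(2n/k)\,L\big),\qquad\gamma=\frac{|p-2|}{2p+|p-2|}.$$

*In particular, it is $\mathcal O(k^{1/6}n^{1/3}L)$.*

*(ii) Each iteration uses a single matrix $W$, with $\mathcal O((n/k)^{|1/2-1/p|}\log(2n/k))$ right-hand sides.*

*The constants depend only on $p$. Every matrix $W$ is block diagonal, with one block for each cone.*

*Proof.* Both $\gamma$ and $|1/2-1/p|$ are unchanged when $p$ is replaced by $p/(p-1)$. So we may assume $p>2$. By Lemmas 3.2 and 4.3, $\beta\lesssim1$ and

$$\vartheta=\vartheta_0+2M\sum_j(1+\rho n_j)\le\vartheta_0+2M(l+k)\lesssim k .$$

Theorem 6.1 gives the iteration bound.

Let $\frac12\|h\|^2=\frac12h^TQh$ be the sum of all quadratic terms in the kernel function of $\bar F$. The matrix $Q$ is positive definite and block diagonal. Let $Bh$ be the block diagonal matrix with blocks $(C_0\rho)^{1/p}Z_j$, where $Z_j$ is the matrix $Z$ in (4.4) for $K_j$. The terms $C_0\rho\|Z_j\|_F^2$ belong to $\frac12\|h\|^2$, so

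$$\Psi(h)=\tfrac12\|h\|^2+P(Bh),\qquad\|Bh\|_F^2\le\kappa\|h\|^2,\qquad\kappa:=(n/k)^{1-2/p}.$$

We use Lemma 6.2 with $\tilde\Psi=\Psi$, so that $\tilde f=f$.

(i) Put $T:=\kappa^{p/(3p-2)}=(n/k)^\gamma$. By Lemma 4.2,

$$D_f(u+h,u)\asymp\nabla^2f(u)[h]+P(Bh),$$

which proves (5.2). If $\|h\|\le T^{-3/2}$, then

$$P(Bh)\le\|Bh\|_F^p\le\kappa^{p/2}T^{-3(p-2)/2}\|h\|^2=T^2\|h\|^2,$$

which proves (5.3). For $\|u\|\le8$, (4.2) gives $\nabla^2f(u)[h]\lesssim\kappa^{p/2}\|h\|^2$, which proves (5.4).

By Lemmas 5.4 and 6.2, an admissible pair costs $\mathcal O(T\log^2(2T))$ Newton systems. This gives the first bound. The second follows because $\gamma<1/3$.

(ii) In $P$, replace $|y|^p$ outside $[-1,1]$ by its second-order Taylor polynomial at the nearest endpoint. Let $\hat f$ be the resulting version of $f$. By (4.1),

$$I\preceq\nabla^2\hat f\preceq\kappa'I,\qquad\kappa':=1+p(p-1)\kappa .$$

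Also $\hat f=f$ on $\{\Psi\le1\}$. By Lemma 5.3(i) and convexity, $\hat f\ge1/(4\beta)$ outside this set. Hence $\hat f(0)-\min\hat f\le\tau$.

After $i$ steps, Nesterov's accelerated gradient method [15, Section 2.2] reduces $\hat f-\min\hat f$ to at most $2(1-\kappa'^{-1/2})^i$ times its initial value. Since $\|\nabla\hat f\|^2\le2\kappa'(\hat f-\min\hat f)$, it finds $h$ with $\|\nabla\hat f(h)\|^2\le\tau_0$ in $\mathcal O(\sqrt\kappa\log(2\kappa))$ steps. Each step uses $W=Q$.

At this point $\hat f(h)\le\tau_0/2<1/(4\beta)$. Thus $\Psi(h)<1$ and $\nabla f(h)=\nabla\hat f(h)$. Lemma 6.2 completes the proof. ∎

For the polynomial cone (3.5), we take $e:=(0,(\varphi_j(0)+1)_{j=1}^k,1)$. At $x^0$, the function $G$ in (4.9) is then $G_0(\xi):=\sum_jD_{\varphi_j}(\xi,0)$. By (4.7) and compactness of the unit sphere, there is $\Gamma\ge2$ such that

$$\|\xi\|_2^2\le\Gamma(1+G_0(\xi)),\qquad G_0(\xi)\le\Gamma(1+\|\xi\|_2^d)\qquad(\xi\in\mathbb R^n).\tag{6.3}$$

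**Theorem 6.4.** *Let $\varphi_1,\dots,\varphi_k$ be convex polynomials of degree at most $d$ on $\mathbb R^n$, not all affine on a common line, and let $K$ be the cone (3.5). Let Assumption 2.1 hold, and let $\Gamma$ satisfying (6.3) be known. Then Algorithm 1 finds an $\epsilon$-approximate solution with*

$$\mathcal O\big(\sqrt k\,n^{1/3}\log^2(2n)\,L\big)$$

*Newton systems and $\mathcal O(\sqrt k\,L+\log(n\Gamma))$ Gaussian averages and inversions of $n\times n$ matrices. The constants depend only on $d$.*

*Proof.* By Lemma 4.4 and Theorem 6.1, there are $\mathcal O(\sqrt k\,L)$ iterations.

*Maintaining the covariance.* We keep a matrix $\Sigma$ with $\mathcal E(\Sigma)\le1$ and $\mathcal M(\Sigma)\le C_2$ for the current $G$. Initially, (6.3) gives $\mathcal E(I)\lesssim\Gamma n^{d/2}$ and $\mathcal M(I)\le\Gamma$. So Lemma 4.5 provides $\Sigma$ after $\mathcal O(\log(n\Gamma))$ updates.

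Every step of Algorithm 1 has $\Psi(h)<1$. By Lemma 4.1, it changes $t$ and each $\sigma_j$ by at most a factor 2. By (4.7), it moves $U$ by a vector $\xi_0$ with $G(\xi_0)\lesssim1$. The new function $G_+$ therefore satisfies

$$G_+(\xi)\asymp D_G(\xi_0+\xi,\xi_0)\lesssim1+G(\xi),$$

by (4.8). In particular $G_+(-\xi_0)\lesssim1$. Exchanging the two points gives $G(\xi)\lesssim1+G_+(\xi)$. So the old covariance has $\mathcal E,\mathcal M\lesssim1$ for $G_+$, and Lemma 4.5 restores the required bounds with $\mathcal O(1)$ updates.

*Smoothing the kernel function.* Let $z:=z_\Sigma$ and $0<\alpha\le1$. Obtain $\tilde\Psi$ from $\Psi$ by replacing $G$ with

$$\tilde G(\xi):=\mathbb E\,G(\xi+\alpha z)+\frac{\alpha^2}n\xi^T\Sigma^{-1}\xi .$$

We have $\mathbb EG(\xi+\alpha z)-G(\xi)=\mathbb ED_G(\xi+\alpha z,\xi)$. Thus (4.7), (4.8) and the bounds on $\mathcal E$ and $\mathcal M$ give

$$0\le\tilde G-G\lesssim\alpha^2(1+G).$$

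Fix $\alpha=\alpha(d)$ so that $\tilde\Psi\le\Psi+\tau_0/2$ on $\{\Psi\le1\}$. Define the positive definite form $Q$ by

$$\tfrac12h^TQh:=\tilde\Psi(h)-C_0\,\mathbb EG(\xi+\alpha z).$$

Lemma 6.2 applies. In its norm, the vector $\xi=\xi(h)$ satisfies

$$\xi^T\Sigma^{-1}\xi\lesssim n\|h\|^2.\tag{6.4}$$

*Computing the step.* We verify the hypotheses of Lemma 5.4 for $\tilde f$ with $T:=n^{1/3}$. Since $\tilde f$ is a convex polynomial of degree at most $d$, (5.2) follows from (4.7).

Write $\xi(h)=r\hat\xi$, where $r\ge0$ and $\hat\xi^T\Sigma^{-1}\hat\xi=1$. Then $z=z_1\hat\xi+z'$, where $z_1:=\hat\xi^T\Sigma^{-1}z$ is standard normal and independent of $z'$. If $\|h\|\le T^{-3/2}=n^{-1/2}$, then $r\lesssim1$ by (6.4). For fixed $u$ and $z'$,

$$\pi(z_1):=\nabla^2G\big(\xi(u)+\alpha z'+\alpha z_1\hat\xi\big)[\hat\xi]$$

is a nonnegative univariate polynomial of degree at most $d$. Equivalence of norms on such polynomials gives

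$$\mathbb E\,\pi(z_1+r')\lesssim\mathbb E\,|\pi(z_1)|=\mathbb E\,\pi(z_1)\qquad(0\le r'\le r/\alpha).$$

Averaging over $z'$ shows that the second derivative of $\tilde f$ along $[u,u+h]$ is at most a constant times its value at $u$. This proves (5.3).

By the same equivalence of norms and Jensen's inequality,

$$G(\hat\xi)\lesssim\mathbb EG(z_1\hat\xi)\le\mathbb EG(z)\le1 .$$

Hence $G(\xi(h))\lesssim n^{d/2}$ for $\|h\|\le8$, by (4.7) and (6.4). For $\|u\|\le8$ and $\|h\|=1$, (4.7) and (4.8) now give $\nabla^2\tilde f(u)[h]\lesssim n^{d/2}$. This proves (5.4).

By Lemmas 5.4 and 6.2, each admissible pair costs $\mathcal O(n^{1/3}\log^2(2n))$ Newton systems. ∎

## 7. Conclusion

We have described a full-step IIPM for a class of barriers defined by first-order inequalities. The class contains the logarithmically homogeneous self-concordant barriers. It also contains barriers with dimension-free parameter for $p$-order cones with fixed $p>2$ and for convex polynomial constraints of fixed degree. As a result, the number of barrier updates is governed by the number of constraints. Apart from the logarithm $L$, the dimension enters only through a subproblem of constant accuracy, which can be accelerated.

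Three questions remain open. Theorem 6.3 does not treat exponents above and below 2 in the same problem. We do not know whether an analogue of (3.4) reduces the factor $\sqrt k\,n^{1/3}$ in Theorem 6.4 to $k^{1/6}(n+k)^{1/3}$. Finally, our constants grow rapidly with $p$ and $d$, and it would be useful to make this dependence polynomial.
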